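# Distributed Zeroth-Order Nonconvex Optimization under Arbitrary Heterogeneity: Minimax Rates with Two, Three, or More Evaluations per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed two-point zeroth-order methods attain the rate $\mathcal O(\sqrt{p/(nT)})$, with $n$ agents, $T$ iterations and dimension $p$, if the data are nearly homogeneous or all local cost functions are bounded below. We determine what is achievable with neither condition, assuming smooth samples and the standard state-dependent variance bound. The minimax two-point rate is $(p/(nT))^{1/3}$, and the compressed HEDZOC algorithm attains it with a new stepsize. A third evaluation per sample improves the minimax rate to $\min\{(p/(nT))^{1/3},(p^{3/2}/(nT))^{1/2}\}$. A fourth improves it to $(p/(nT))^{1/2}$, and further evaluations do not help. More generally, we find the complexity up to constant factors for every value of the gap between the global and local infima. The lower bounds cover randomized algorithms with unlimited communication, and require only a dimension polylogarithmic in the inverse accuracy.

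## I. Introduction

Consider $n$ agents that cooperate to solve

$$
\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)]. \tag{1}
$$

The functions are smooth and possibly nonconvex. Agent $i$ can draw a sample $\xi_i$ and evaluate $F_i(\cdot,\xi_i)$ at a few points, usually two. It has no access to gradients.

Data heterogeneity is a central obstacle in this setting. The variance of a local gradient estimate grows with $\|\nabla f_i\|^2$, which can be large where $\nabla f$ is small. Analyses of two-point methods have therefore assumed Lipschitz local functions or bounded gradient dissimilarity [2], [3].

Wang, Yi, Hong and Liwang [1] removed those assumptions. Their HEDZOC algorithm reaches a mean squared gradient norm of $\mathcal O(\sqrt{p/(nT)})$ with compressed communication. However, they require every $f_i^*=\inf f_i$ to be finite, and their bound grows with the gap $f^*-\frac1n\sum_i f_i^*$, where $f^*=\inf f$. This gap is itself a measure of heterogeneity. It remains to be decided whether any algorithm can avoid it, and what the best rate is when heterogeneity is unrestricted.

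### A. Main Contributions

Let $\ell$ be the smoothness constant, $\Delta$ a bound on the initial suboptimality, $\sigma_1^2$ the additive part of the variance, and $\Delta_*\in[0,\infty]$ a bound on the gap above. For a target accuracy $\varepsilon$, put

$$
N=\frac{\ell\Delta}{\varepsilon^2},\qquad 
S=\min\Big\{N,\ \frac{\sqrt{\ell\Delta+\ell\Delta_*+\sigma_1^2}}{\varepsilon}\Big\}. \tag{2}
$$

(i) We prove matching upper and lower bounds on the total number of function evaluations (Theorems 1–3). In the last column, $T$ is the number of evaluations per agent.

| Evaluations per sample | Minimax complexity | Minimax rate for $\Delta_*=\infty$ |
|---|---|---|
| $2$ | $pNS^2$ | $\ell\Delta\,(p/(nT))^{1/3}$ |
| $3$ | $pNS\min\{S,\sqrt p\}$ | $\ell\Delta\min\{(p/(nT))^{1/3},(p^{3/2}/(nT))^{1/2}\}$ |
| $4$ or more | $pNS$ | $\ell\Delta\,(p/(nT))^{1/2}$ |

In particular, no two-point algorithm attains the rate of [1] uniformly over the heterogeneity.

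(ii) We show that HEDZOC, with only its parameters changed, converges without bounded-below local functions and attains the optimal cube-root rate (Theorem 4).

(iii) The lower bounds rest on two constructions. A smooth binary counter forces up to order $N$ successive estimation problems in dimension $\mathcal O(\log^2N)$. An interpolation inequality then shows how well smooth noise can mask two or three evaluations.

To the best of our knowledge, the minimax rates under unrestricted heterogeneity, the sharp dependence on $\Delta_*$, and the three-point regime are new.

### B. Organization and Notations

Section II reviews earlier work and the difficulties. Sections III and IV give the model and the algorithms. Section V develops the preliminary analysis, Section VI proves the main results, and Section VII concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbb E_k$ is expectation given the history before iteration $k$. We write $H(x)=\frac1n\sum_i\|\nabla f_i(x)\|^2$. The positive constants $c,C$ may change between lines. They, and the constants implied by $\asymp$, depend only on the parameter $\eta_1>0$ of Assumption 2.

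## II. Existing Assumptions and Challenges

### A. Bounded-below local functions

Smoothness gives two bounds on the local gradients:

$$
H(x)\le 2\ell\big(f(x)-f^*+\Delta_*\big),\qquad H(x)\le 2H(0)+2\ell^2\|x\|^2. \tag{3}
$$

The first underlies [1] and the first-order analysis in [4]. If $\Delta_*=\infty$, only the second is available, and the variance can grow quadratically with distance.

For first-order oracles this growth is known as the Blum–Gladyshev condition. Under it, Fazla et al. [5] proved tight complexities of order $\varepsilon^{-6}$ in general and $\varepsilon^{-4}$ with mean-square smoothness, and Wu [6] analyzed ordinary SGD. We borrow from [5] the idea of forcing a long journey into a noisy region.

### B. Existing lower bounds

Nonconvex lower bounds usually hide a chain of directions that must be discovered in order [7], [8]. We follow this principle, and we also use the device from [8] of stretching the chain to keep the samples smooth. Linear noise as a source of the factor $p$ goes back to [9].

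The closest zeroth-order result is the $\Omega(p\varepsilon^{-4})$ bound of Xia and Yuan [10]; see also [11] for bounded domains. The bound in [10] holds under arbitrary sample reuse, so it does not distinguish two evaluations per sample from four.

Three difficulties remain in the model of [1].

1. Every sample must be $\ell$-smooth. Noise much larger than the gradient must therefore be nearly affine at the scale of one link of the chain, and an algorithm may cancel it by taking differences.
2. The factor $p$ must be paid at every link. In the usual chain, queries of large norm amplify weak information about a hidden direction.
3. An orthogonal chain of length $N$ needs $p\ge N$, which confines the bound to short horizons.

Low-dimensional lower bounds for exact gradient oracles are studied in [12], [13], the latter by a hierarchical construction. Our counter is also hierarchical, and it addresses the second difficulty together with the third.

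## III. Problem Formulation

The first two assumptions are those of [1].

**Assumption 1.** For every $i$ and almost every $\xi_i$, the gradient of $F_i(\cdot,\xi_i)$ is $\ell$-Lipschitz.

**Assumption 2.** For all $i$ and $x$, $\mathbb E\nabla F_i(x,\xi_i)=\nabla f_i(x)$ and

$$
\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\eta_1^2\|\nabla f_i(x)\|^2+\sigma_1^2 .
$$

**Assumption 3.** The cost functions satisfy

$$
f(0)-f^*\le\Delta,\qquad \frac1n\sum_i\|\nabla f_i(0)-\nabla f(0)\|^2\le\sigma_0^2,\qquad f^*-\frac1n\sum_if_i^*\le\Delta_* .
$$

**Remark 1.** The second condition concerns only the starting point, and gives $H(0)\le\sigma_0^2+2\ell\Delta$. The third is vacuous when $\Delta_*=\infty$.

Let $m\in\{2,3,\dots\}\cup\{\infty\}$. In one *call*, an $m$-point algorithm selects an agent $i$ and submits at most $m$ points together. It receives the exact values of $F_i(\cdot,\xi_i)$ at these points, for one fresh sample $\xi_i$. Calls may depend on a random seed and on all earlier answers of all agents, so the model includes every communication protocol.

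Let $Q_m(\varepsilon)$ be the least $Q$ for which some $m$-point algorithm, using at most $Q$ evaluations in total, returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$ on every problem satisfying Assumptions 1–3.

## IV. Algorithm Design

For $\mu>0$ and $\zeta$ uniform on the unit sphere, the two-point estimator is

$$
g_i(x)=\frac p\mu\big(F_i(x+\mu\zeta,\xi_i)-F_i(x,\xi_i)\big)\zeta. \tag{4}
$$

Further evaluations allow us to estimate $\nabla f_i(x+w)-\nabla f_i(x)$ with a variance that does not depend on heterogeneity. With four evaluations, take

$$
d_i^{(4)}=g_i(x+w)-g_i(x),
$$

using the same $\xi_i$ and $\zeta$ in both terms.

With three evaluations, draw $y$ uniformly from the segment $[x,x+w]$ and $u\sim\mathcal N(0,\Gamma)$, where $\Gamma=I/p+ww^\top/\|w\|^2$. Set

$$
d_i^{(3)}=\frac{F_i(y+\mu u,\xi_i)+F_i(y-\mu u,\xi_i)-2F_i(y,\xi_i)}{2\mu^2}\big(\Gamma^{-1}uu^\top\Gamma^{-1}-\Gamma^{-1}\big)w, \tag{5}
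$$

with $d_i^{(3)}=0$ if $w=0$. This combines the Gaussian Hessian estimator of [17] with integration along the step, as in [18]. Stretching the covariance along $w$ lowers the second moment from order $p^3$ to order $p^2$.

These estimators are used in the recursive variance-reduction scheme of [14]–[16].

> **Algorithm 1.** Input: integers $K,q$, multiples $B_1,B_2$ of $n$, and $\mu>0$. Set $x_0=0$. For $k=0,\dots,K-1$:
>
> 1. If $q$ divides $k$, each agent computes $B_1/n$ independent copies of (4) at $x_k$. Let $g_k$ be the average of all $B_1$ copies.
> 2. Otherwise, each agent computes $B_2/n$ independent difference estimates with $x=x_{k-1}$ and $w=x_k-x_{k-1}$. Let $g_k$ be $g_{k-1}$ plus the average of all $B_2$ estimates.
> 3. Set $x_{k+1}=x_k-g_k/(2\ell)$.
>
> Output a uniformly random element of $x_0,\dots,x_{K-1}$.

We also analyze HEDZOC [1]. Let $\mathbf L$ be the Laplacian of a connected undirected graph, tensored with $I_p$. Let the compressor $\mathcal C$, applied to each agent's block, satisfy

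$$
\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\delta)\|x\|^2
$$

for some $r>0$ and $\delta\in(0,1]$. In stacked form, with all variables initialized at zero, HEDZOC is

$$
\begin{aligned}
\mathbf q_k&=\mathcal C(\mathbf x_k-\mathbf y_k),\qquad \mathbf y_{k+1}=\mathbf y_k+\omega\mathbf q_k,\\
\mathbf x_{k+1}&=\mathbf x_k-\epsilon_2\big(\epsilon_1\mathbf L(\mathbf y_k+\mathbf q_k)+\mathbf v_k\big)-\alpha\mathbf g_k,\\
\mathbf v_{k+1}&=\mathbf v_k+\epsilon_2\mathbf L(\mathbf y_k+\mathbf q_k).
\end{aligned} \tag{6}
$$

Here $\mathbf g_k$ stacks independent estimates $g_i(x_{i,k})$. We write $\bar x_k=\frac1n\sum_ix_{i,k}$.

## V. Preliminary Analysis

We first state two lemmas for the upper bounds. The lower bounds then use three steps: building a long chain, placing it where heterogeneity permits large noise, and bounding the information in one call.

### A. Estimation and Consensus Errors

Put $\Lambda_3=\sqrt p$ and $\Lambda_4=1$.

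**Lemma 1.** *Under Assumptions 1 and 2, $\|\mathbb Eg_i(x)-\nabla f_i(x)\|\le\ell\mu$ and*

$$
\mathbb E\|g_i(x)\|^2\le2p\big((1+\eta_1^2)\|\nabla f_i(x)\|^2+\sigma_1^2\big)+\tfrac12p^2\ell^2\mu^2 .
$$

*For $m=3,4$, the mean of $d_i^{(m)}$ is within $3\ell\mu$ of $\nabla f_i(x+w)-\nabla f_i(x)$, and*

$$
\mathbb E\|d_i^{(m)}\|^2\le Cp\Lambda_m^2\ell^2\|w\|^2+2p^2\ell^2\mu^2 .
$$

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let $\epsilon_1>0$ and $0<\omega\le1/r$, and let $\epsilon_2>0$ be sufficiently small. There are constants $\rho\in(0,1)$ and $C_{\rm net}$, independent of $\alpha$ and of the cost functions, and adapted variables $U_k\ge\frac1n\sum_i\|x_{i,k}-\bar x_k\|^2$ with $U_0=0$, such that (6) satisfies*

$$
\mathbb E_kU_{k+1}\le(1-\rho)U_k+C_{\rm net}\alpha^2\,\mathbb E_k\|\mathbf g_k\|^2/n .
$$

*Proof.* See Appendix B. ∎

### B. A Long Chain in Low Dimension

Fix three smooth functions:

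- a radial cutoff $\beta$ with values in $[0,1]$, equal to $1$ for $\|z\|\le2$ and to $0$ for $\|z\|\ge3$, with the same profile in every dimension;
- a nondecreasing $\Psi$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[\frac34,\infty)$;
- a function $\phi$, equal to $0$ on $(-\infty,\frac14]$, with $0\le\phi'\le1$ and $\phi'=1$ on $[\frac12,\infty)$.

The variable $z$ consists of *registers*: $z_0\in\mathbb R^{p_0}$ at level $0$, and $z_j,z_j'\in\mathbb R^{p_1}$ at each level $j=1,\dots,J$. A generic register is written $z_r$, its level $j(r)$, and its partial gradient $\nabla_r$. A *key* for a register of dimension $d$ is a vector in $\{\pm d^{-1/2}\}^d$. Put

$$
e_j=2^{j/2},\qquad E_0=6,\qquad E_j=2E_{j-1}+15e_j,
$$

so that $E_j\le43\cdot2^j$.

A *counter* is a pair of functions $(R,D)$, a reward and a completion flag. A level-$0$ counter has one key $\theta$. With $a=\langle\theta,z_0\rangle$, it is

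$$
R=\beta(z_0)(3+a),\qquad D=\beta(z_0)\Psi(a).
$$

A level-$j$ counter contains two level-$(j-1)$ counters $(R^\pm,D^\pm)$, which use the same registers and have separate keys. It has two further keys $\theta,\theta'$. With $a=\langle\theta,z_j\rangle$ and $a'=\langle\theta',z_j'\rangle$, define

$$
\begin{aligned}
X^-&=R^-+e_jD^-(3+a),\\
X^+&=R^++e_jD^+(3+a')+E_{j-1}+6e_j,\\
R&=\beta(z_j)\beta(z_j')\big[(1-\Psi(a))X^-+\Psi(a)X^++e_j\phi(a)\big],\\
D&=\beta(z_j')\Psi(a').
\end{aligned} \tag{7}
$$

Completing the first subcounter reveals $\theta$, which switches to the second. Completing the second reveals $\theta'$, which raises the flag. By induction, $0\le R\le E_j$, and $0\le X^-\le X^+$ wherever both cutoffs are nonzero.

Order the keys recursively: those of the first subcounter, then $\theta$, those of the second subcounter, then $\theta'$. A level-$J$ counter is a binary tree with keys $\theta_1,\dots,\theta_M$, where $M<3\cdot2^J$. Of these, $2^J$ are *leaf keys*, belonging to level $0$.

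A point *hits* a key $\theta$ if the corresponding register satisfies $\|z_r\|<6$ and $\langle\theta,z_r\rangle>\frac14$. We call the occurrences of $\Psi$ and $\phi$ *gates*. Inspection of (7) gives the chain property.

**(P)** *The key $\theta_l$ occurs only in its gates and in one linear term. Its gates can be replaced by zero at any point that does not hit $\theta_l$. For $l>1$, its linear term has a gate of $\theta_{l-1}$ as a factor.*

For a node $\nu$, let $\Pi_\nu$ be the coefficient of its reward when (7) is expanded from the root. It is a product of one factor per higher level. The two factors leaving a node are nonnegative and sum to at most one. They depend only on that level's registers and have bounded derivatives. Two differentiations affect at most two levels. Summing upward over the nodes of any fixed level therefore gives

$$
\sum_\nu\big(\Pi_\nu+\|\nabla_r\Pi_\nu\|+\|\nabla_r\nabla_{r'}\Pi_\nu\|\big)\le C. \tag{8}
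$$

**Lemma 3.** *For all registers $r,r'$,*

$$
\|\nabla_rR\|\le C2^{j(r)},\qquad \|\nabla_r\nabla_{r'}R\|\le C2^{\min\{j(r),j(r')\}}.
$$

*Proof.* Expand $R=\sum_\nu\Pi_\nu T_\nu$, where $T_\nu$ is the reward of $\nu$ with $R^\pm$ deleted. For a node at level $j$, the function $T_\nu$ depends only on levels $j-1$ and $j$, and its derivatives of order at most two are bounded by $C2^j$. By (8), level $j$ contributes at most $C2^j$ to each derivative block. It contributes nothing if one differentiates in a register of level below $j-1$. Summing over $j$ proves both bounds. ∎

For a constant $A>0$ chosen later, define the confining potential

$$
P(z)=\sum_r\Big(\tfrac12e_{j(r)}\|z_r\|^2+A2^{j(r)}(\|z_r\|-1)_+^2\Big).
$$

**Lemma 4.** *Let $\gamma\ge0$. If every register satisfies $\|z_r\|<2$ and $\|\nabla_r(P-R-\gamma D)(z)\|\le e_{j(r)}/10$, then $D(z)=1$.*

*Proof.* All cutoffs equal one near $z$. In a register of the top level $j$, with key $\theta$, the gradient has the form

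$$
e_j\big((1+\tau)z_r-b\theta\big),
$$

where $\tau\ge0$, and $\tau=0$ if $\|z_r\|\le1$. We claim that

$$
b\ge1\quad\Longrightarrow\quad\langle\theta,z_r\rangle\ge0.9. \tag{9}
$$

This is immediate if $\tau=0$. Otherwise $\|z_r\|>1$, and the angle between $z_r$ and $\theta$ is acute with sine at most $0.1$, which again gives (9).

We now use induction on the level. At level $0$, $b=1+\gamma\Psi'(a)\ge1$, so $D=1$. At level $j$, the coefficient for $z_j$ is a sum of nonnegative terms:

$$
b=\Psi'(a)(X^+-X^-)/e_j+(1-\Psi(a))D^-+\phi'(a).
$$

Suppose $a\le\frac12$. The gradients in the lower registers are then those of $P-R^--\gamma'D^-$, with $\gamma'=e_j(3+a)\ge0$. Induction gives $D^-=1$. Thus $b\ge1$, contradicting (9).

Hence $a>\frac12$ and $\phi'(a)=1$, so (9) gives $\Psi(a)=1$. Induction applied to the second subcounter gives $D^+=1$. The coefficient for $z_j'$ is now $1+\gamma\Psi'(a')\ge1$, and (9) yields $D=1$. ∎

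### C. The Heterogeneous Instance

Let $\bar N\ge1$ and $\sqrt{\bar N}\le\bar S\le\bar N$. Define the stretch factor

$$
\kappa=\begin{cases}1,&m=2,\\ \max\{1,\bar S/\sqrt p\},&m=3,\\ \bar S,&m\ge4.\end{cases} \tag{10}
$$

Let $J$ be the largest integer with $\kappa2^J\le\bar N$. For $p\ge\max\{6,4J+4\}$, set

$$
p_1=\Big\lfloor\frac p{4J+4}\Big\rfloor,\qquad p_0=p-1-2Jp_1\ge p/3 .
$$

Write $x=(s,(x_r)_r)\in\mathbb R^p$, and put $t=s/\bar S$ and $z_r=x_r/(\kappa e_{j(r)})$. Fix a smooth bump $\lambda(t)$ that equals $1$ on $[3,5]$, vanishes outside $(2,6)$, and is monotone on each side. Define

$$
\hat f(x)=\tfrac12\bar S(t-4)^2+\kappa P(z)-\kappa\lambda(t)R(z).
$$

*Heterogeneity.* Let $h=A'\bar S^2\bar h(t)$, where $\bar h$ is a fixed smooth function that vanishes for $t\le1$, has slope $1$ on $[2,6]$, and is constant for $t\ge7$. For $n\ge2$, choose numbers $c_i$ with $\sum_ic_i=0$ and $1\le|c_i|\le2$.

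*Noise.* Let $J_0$ be the largest $j\le J$ with $\kappa e_j\le\bar S$. Let $v$ collect the blocks $x_r$ of level at most $J_0$, and put

$$
G(v)=\sum_r2^{-3j(r)/4}\|v_r\|^2 .
$$

Define the feature map

$$
\Phi(v)=\begin{cases}\beta\big(v/(3\bar S)\big)\,\big(\bar S^2,\ \bar Sv/\sqrt p,\ G(v)\big),&m\le3,\\[2pt] \beta(v/\bar S)\,\bar Sv/\sqrt p,&m\ge4.\end{cases}
$$

Note that $J_0=0$ when $m\ge4$. The noise is

$$
Z(x,\xi)=\lambda(t)\sum_{\nu\text{ at level }J_0}\Pi_\nu(z)\langle\xi_\nu,\Phi(v)\rangle,
$$

where all entries of all $\xi_\nu$ are independent with density $\cos^2(\pi y/2)$ on $[-1,1]$. It has mean zero.

We use three variants:

- (a) $F_i=\hat f+Z$.
- (b) $F_i=\hat f+c_ih+Z$.
- (c) $F_i=\hat f+c_ih(1-\lambda D)-h_0\lambda D+(1-\tilde D)Z$, only when $\bar S=\sqrt{\bar N}$.

In (c), $h_0=2\sup|h|$ and $\tilde D=\beta(z_r/2)\Psi(\langle\theta_M,z_r\rangle+\frac14)$, where $z_r$ is the register of $\theta_M$. We count $\tilde D$ as a gate of $\theta_M$. Property (P) then holds for every $F_i$.

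**Lemma 5.** *The constants $A',A$ can be chosen, depending only on $\eta_1$, so that the following hold for all keys.*

1. *Every $F_i(\cdot,\xi)$ is $C$-smooth, all of them coincide near the origin, and $f(0)-f^*\le C\bar N$.*
2. *If $\|\nabla f(x)\|\le1/10$, then $\lambda D=1$ at $x$. In particular, $x$ hits $\theta_M$.*
3. *In (a), the agents are identical and the gradient variance is at most $C\bar S^2$. In (b) and (c), Assumption 2 holds with $\sigma_1=0$.*
4. *In (b), $f^*-\frac1n\sum_if_i^*\le C\bar S^2$. In (c), the $f_i$ have a common global minimizer.*

*Proof.* Call a function *slow* if its derivatives in $x$ of order $k=0,1,2$ are bounded by $C\bar S^{2-k}$.

*Part 1.* By Lemma 3, the Hessian blocks of $\kappa R$ in $x$ have norm at most $C2^{-|j(r)-j(r')|/2}/\kappa$. Their row sums are bounded, so the Hessian is bounded. The gradient has norm at most $C2^{J/2}\le C\bar S$, and $0\le\kappa R\le C\bar N\le C\bar S^2$. Thus $\kappa R$ is slow.

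The functions $h$ and $\langle\xi_\nu,\Phi\rangle$ are slow, because the entries of $\xi_\nu$ are bounded and $\Phi$ is supported in $\|v\|\le9\bar S$. Multiplication by $\lambda$ preserves slowness. Each level $j>J_0$ has length scale $\kappa e_j\ge\bar S2^{(j-J_0-1)/2}$, so (8) shows that $Z$ is slow.

In (c), $\kappa e_J\ge\bar S/\sqrt2$, so multiplication by $D$ or $\tilde D$ also preserves slowness. The remaining terms of $\hat f$ are $C$-smooth. Finally, $h$ and $\lambda$ vanish near the origin, $f(0)=8\bar S$, and $f\ge-C\bar N$.

*Part 3.* The noise gradient has norm at most $C\bar S$ and vanishes unless $t\in[2,6]$. On this interval, $|\partial_s\hat f|\le C\bar S$ and $|c_i\partial_sh|\ge A'\bar S$. These constants $C$ do not depend on $A$ or $A'$. For large $A'$, the norm of the noise gradient in (b) is therefore at most $\eta_1|\partial_sf_i|$.

In (c), the noise and its gradient vanish on the support of $D$, where $\tilde D=1$. Off that support the same estimate applies.

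*Part 2.* Here $f=\hat f-\kappa\gamma\lambda D$, with $\gamma=0$ in (a) and (b), and $\gamma=h_0/\kappa\le C2^J$ in (c). We have

$$
\partial_sf=t-4-\kappa\lambda'(t)(R+\gamma D)/\bar S.
$$

This is at most $-1$ for $t\le3$ and at least $1$ for $t\ge5$. Hence $\lambda=1$ at $x$, and

$$
\|\nabla_r(P-R-\gamma D)\|\le e_{j(r)}/10\quad\text{for all }r.
$$

If $\|z_r\|\ge2$, then $\|\nabla_rP\|\ge2A2^{j(r)}$, whereas $\|\nabla_r(R+\gamma D)\|\le C2^{j(r)}$. Choosing $A$ large, after $A'$, excludes this case. Lemma 4 gives $D=1$.

*Part 4.* In (b), $|f_i-f|\le C\bar S^2$. In (c), $f_i\ge\hat f-h_0$, with equality where $\lambda D=1$. The function $\hat f$ is coercive, and $\lambda D=1$ at its minimizers by Part 2 for variant (a). These points minimize every $f_i$. ∎

### D. Bound on the Information in One Call

Let $F_i^{[l]}$ be obtained from $F_i$ by replacing the gates of $\theta_l,\dots,\theta_M$ by zero. By (P), this *censored* function does not depend on $\theta_{l+1},\dots,\theta_M$. It equals $F_i$ at every point that hits none of $\theta_l,\dots,\theta_M$.

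Fix a leaf key $\theta_l$, and let $\nu$ be its ancestor at level $J_0$. The only part of $F_i^{[l]}$ that involves $\theta_l$ or $\xi_\nu$ is

$$
\lambda\Pi_\nu\big(\langle\xi_\nu,\Phi(v)\rangle-\langle\theta_l,W(v)\rangle\big). \tag{11}
$$

Here $W(v)$ is $\kappa\beta(z_0)z_0$ times the censored factors on the path from $\nu$ to the leaf. These factors lie in $[0,1]$ and have bounded derivatives in $z$. Consequently, $\|W\|\le3\kappa$, the map $W$ is $C$-Lipschitz, and

$$
\|\nabla^2W(v)[y,y]\|\le\frac C\kappa\Big(\sum_r2^{-j(r)/2}\|y_r\|\Big)^2\le\frac C\kappa G(y). \tag{12}
$$

On the support of $W$, every block satisfies $\|v_r\|\le3\kappa e_{j(r)}$. There we have $\|v\|\le6\bar S$ and $\|\nabla G(v)\|\le C_0\kappa$, for an absolute constant $C_0\ge1$.

**Lemma 6.** *For any collection of at most $m$ points $v^k$ and any real weights $b_k$,*

$$
\Big\|\sum_kb_kW(v^k)\Big\|\le\frac{C\sqrt p}{\bar S}\Big\|\sum_kb_k\Phi(v^k)\Big\|. \tag{13}
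$$

*Proof.* For $m\ge4$, we have $W=(\sqrt p/\bar S)\Phi$.

Let $m\le3$ and $B=\|\sum_kb_k\Phi(v^k)\|$. The cutoff in $\Phi$ equals one on the support of $W$. We may therefore absorb it into the weights and discard the points where it vanishes. Then $\|v^k\|\le9\bar S$ and

$$
\Big|\sum_kb_k\Big|\le\frac B{\bar S^2},\qquad\Big\|\sum_kb_kv^k\Big\|\le\frac{B\sqrt p}{\bar S},\qquad\Big|\sum_kb_kG(v^k)\Big|\le B. \tag{14}
$$

For any numbering of the points, it follows that

$$
\Big\|W(v^1)\sum_kb_k\Big\|\le\frac{3B}{\bar S},\qquad\Big\|\sum_kb_k(v^k-v^1)\Big\|\le\frac{10B\sqrt p}{\bar S}. \tag{15}
$$

For at most two points, (15) and the Lipschitz property of $W$ prove (13).

For three points, number them so that $b_2b_3\ge0$. Expand $W$ to first order at $v^1$, with remainder $\mathcal R$. By (15), the affine part contributes at most $CB\sqrt p/\bar S$. With $\gamma=\|\nabla G(v^1)\|$, we claim that

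$$
\|\mathcal R(v)\|\le\frac{C\,G(v-v^1)}{\kappa+\gamma}. \tag{16}
$$

If $\gamma\le2C_0\kappa$, this follows from (12). Otherwise $v^1$ lies outside the support of $W$, so $\mathcal R=W$. For $v$ in that support,

$$
4G(v-v^1)\ge\|\nabla G(v)-\nabla G(v^1)\|^2\ge\gamma^2/4,
$$

and (16) follows from $\|W\|\le3\kappa$.

Since $b_2$ and $b_3$ have the same sign, (14) gives

$$
\begin{aligned}
\sum_{k=2,3}|b_k|G(v^k-v^1)
&=\Big|\sum_kb_kG(v^k)-\Big\langle\nabla G(v^1),\sum_kb_kv^k\Big\rangle+G(v^1)\sum_kb_k\Big|\\
&\le82B+\gamma B\sqrt p/\bar S .
\end{aligned}
$$

Combining this with (16) and $\kappa\ge\bar S/\sqrt p$ proves (13). ∎

**Remark 2.** The sign argument explains the difference between three and four evaluations. Four weights can have signs $(+,+,-,-)$, and can then cancel the quadratic noise together with the affine noise.

Write $\mathrm{Hel}^2(P_+,P_-)=\int(\sqrt{dP_+}-\sqrt{dP_-})^2$.

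**Lemma 7.** *Fix a call to $F_i^{[l]}$ with $m'\le m$ points. There are numbers $\chi_1,\dots,\chi_{p_0}$, not depending on $\theta_l$, with*

$$
\sum_a\chi_a\le Cm'/\bar S^2,
$$

*such that flipping coordinate $a$ of $\theta_l$ changes the law of the answer by at most $\chi_a$ in $\mathrm{Hel}^2$. If $l>1$ and the call does not hit $\theta_{l-1}$, all $\chi_a$ can be taken to be zero.*

*Proof.* Let $\mathbf W$ and $\mathbf\Phi$ be the matrices whose rows are $\lambda\Pi_\nu W^\top$ and $\lambda\Pi_\nu\Phi^\top$ at the submitted points. Lemma 6 gives

$$
\|\mathbf W^\top b\|\le(C\sqrt p/\bar S)\|\mathbf\Phi^\top b\|\quad\text{for all }b .
$$

Hence $\mathbf W=\mathbf\Phi\mathbf M$ for a matrix $\mathbf M$ of rank at most $m'$ and norm at most $C\sqrt p/\bar S$. By (11), flipping coordinate $a$ has the same effect on the answer as shifting $\xi_\nu$ by $\pm2p_0^{-1/2}$ times column $a$ of $\mathbf M$.

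If $\varrho$ is the density of $\xi_\nu$, a shift by $y$ has squared Hellinger distance at most

$$
\|\langle y,\nabla\sqrt\varrho\rangle\|_{L^2}^2=\pi^2\|y\|^2/4 .
$$

By data processing, we may take $\sum_a\chi_a=\pi^2\|\mathbf M\|_F^2/p_0\le Cm'/\bar S^2$. The last assertion follows from (P). ∎

## VI. Main Results

Recall $N$ and $S$ from (2), and put

$$
\Theta_2=S,\qquad\Theta_3=\min\{S,\sqrt p\},\qquad\Theta_m=1\quad(m\ge4).
$$

### A. Lower Bounds

**Theorem 1.** *Let $n\ge2$, $N\ge C$ and $p\ge C\log^2N$. For all $\sigma_0,\sigma_1\ge0$, $\Delta_*\in[0,\infty]$ and $2\le m\le\infty$,*

$$
Q_m(\varepsilon)\ge c\,pNS\,\Theta_m .
$$

*Proof.* **Step 1: scaling.** For a small constant $c_1\le1/3$, set

$$
\bar N=c_1N,\qquad\bar S=\max\{\sqrt{\bar N},c_1S\}.
$$

Since $\sqrt N\le S\le N$, we have $\sqrt{\bar N}\le\bar S\le\bar N$ and $c_1S\le\bar S\le\sqrt{c_1}S$.

Use variant (a), (b) or (c) according to whether $\sigma_1^2$, $\ell\Delta_*$ or $\ell\Delta$ is largest. In the last case $S\le\sqrt{3N}$, so $\bar S=\sqrt{\bar N}$ as required.

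Let $C_1$ be the smoothness constant in Lemma 5. The functions

$$
\frac{400C_1\varepsilon^2}{\ell}\,F_i\Big(\frac{\ell x}{20C_1\varepsilon},\xi\Big)
$$

are $\ell$-smooth, and their gradients are those of $F_i$ multiplied by $20\varepsilon$. By Lemma 5, they satisfy Assumptions 1–3 when $c_1$ is small. Their global gradient has norm above $2\varepsilon$ at every point that does not hit $\theta_M$.

We return to the unscaled instance. Put $Q_0=c_2p\bar S^2$ for a small $c_2>0$. It suffices to show that an algorithm with budget $Q\le2^JQ_0/2$ outputs a point hitting $\theta_M$ with probability at most $1/4$, when the keys are independent and uniform. Indeed, some fixed choice of keys then has mean squared gradient at least $3\varepsilon^2$, and

$$
2^JQ_0\ge c\,pNS^2/\kappa\ge c\,pNS\,\Theta_m .
$$

**Step 2: keys cannot be skipped.** Fix the algorithm's seed and regard its output as a final unanswered call. Let *run $l$* be its execution against the functions $F_i^{[l]}$, using the same samples as the true run.

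By Hoeffding's inequality, a fixed point hits a uniform key of dimension $d$ with probability at most $e^{-d/1152}$. Let $\mathcal E$ be the event that some run $l$ hits a key of index greater than $l$. Run $l$ is independent of those keys, so

$$
\Pr(\mathcal E)\le M^2(Q+1)e^{-p_1/1152}\le\tfrac18 .
$$

The last step uses $M\le3N$, $Q\le pN^3$, $p_1\ge cp/\log N$ and $p\ge C\log^2N$.

Let $\tau_l$ be the index of the first call of the true run that hits one of $\theta_l,\dots,\theta_M$, and put $\tau_0=1$. These indices are nondecreasing in $l$. The true run and run $l$ submit the same calls up to and including $\tau_l$. Outside $\mathcal E$, call $\tau_l$ therefore hits $\theta_l$ itself whenever $\tau_l<\infty$.

**Step 3: each leaf is expensive.** Fix a leaf key $\theta=\theta_l$ and condition on the earlier keys. Say that a call is *charged* if it hits $\theta_{l-1}$; for $l=1$, every call is charged.

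Stop run $l$ just before answering a call that would bring the number of evaluations in charged calls above $Q_0$. Let $Y=(Y_1,Y_2,\dots)$ be the answers received, padded with blanks. Let $\mathcal A_l$ be the event that a submitted point, including those of the unanswered call, hits $\theta$.

Consider a binary input with probabilities $\pi_\pm$ and output densities $P_\pm$. Bounding relative entropy by the $\chi^2$ divergence, and then applying Cauchy–Schwarz, bounds the mutual information by

$$
\pi_+\pi_-\int\frac{(P_+-P_-)^2}{\pi_+P_++\pi_-P_-}\le\mathrm{Hel}^2(P_+,P_-).
$$

Write $[\theta]_a$ for coordinate $a$ of $\theta$ and $[\theta]_{-a}$ for the other coordinates. Their independence, the chain rule and Lemma 7 give

$$
I(\theta;Y)\le\sum_aI\big([\theta]_a;Y\mid[\theta]_{-a}\big)
=\sum_k\sum_aI\big([\theta]_a;Y_k\mid[\theta]_{-a},Y_{<k}\big)\le\frac{CQ_0}{\bar S^2}.
$$

The submitted points are functions of $Y$. If $\theta$ and $Y$ were independent, $\mathcal A_l$ would have probability at most $(Q+1)e^{-p_0/1152}$. Data processing for the indicator of $\mathcal A_l$ therefore yields

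$$
\Pr(\mathcal A_l)\le\frac{Cc_2p+\log2}{p_0/1152-\log(Q+1)}\le\frac1{16},
$$

provided $c_2$ is small and $p\ge C\log^2N$.

**Step 4: summing over leaves.** By Markov's inequality, with probability at least $3/4$, the event $\mathcal E$ fails and at least half of the $2^J$ events $\mathcal A_l$ fail. Suppose that this happens and that the output hits $\theta_M$. Then all $\tau_l$ are finite.

If $\mathcal A_l$ fails, the stopping in Step 3 occurs strictly before call $\tau_l$. The charged calls before $\tau_l$ thus contain more than $Q_0$ evaluations. They are calls of the true run with indices in $[\tau_{l-1},\tau_l)$. These intervals are disjoint, so $Q>2^JQ_0/2$, a contradiction. ∎

**Remark 3.** Heterogeneity alone produces these costs. Take $\sigma_0=\sigma_1=0$. For identical agents, Lemma 1 bounds the second moment of (4) by $Cp\|\nabla f\|^2+\mathcal O(\mu^2)$. Two-point SGD with stepsize $c/(p\ell)$ and small $\mu$ then needs only $\mathcal O(pN)$ evaluations. Theorem 1 gives $\Omega(pN^2)$ for agents that merely share a global minimizer, and $\Omega(pN^3)$ for arbitrary agents.

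### B. Matching Upper Bounds

**Theorem 2.** *Let $N\ge\max\{1,(\sigma_0^2+\sigma_1^2)/(\ell\Delta)\}$. For every $p$, $n$ and $m\ge2$, Algorithm 1 with suitable parameters returns $\hat x$ with $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. It uses at most*

$$
C(pNS\,\Theta_m+nN)
$$

*evaluations, divided equally among the agents, and $\lceil8N\rceil$ network averages.*

*Proof.* Rescale so that $\ell=\varepsilon=1$. Then $\Delta=N$ and $\sigma_0,\sigma_1\le N$. It suffices to treat $m\le4$.

Take $K=\lceil8N\rceil$. Take $q=1$ for $m=2$, and $q=\lceil S/\Lambda_m\rceil\le K$ otherwise. When $q=1$, no difference estimates are used, and the terms containing $B_2$ below are absent.

Let $\mathsf e_k=g_k-\nabla f(x_k)$. Smoothness gives

$$
f(x_{k+1})\le f(x_k)-\tfrac14\|\nabla f(x_k)\|^2-\tfrac18\|g_k\|^2+\tfrac14\|\mathsf e_k\|^2. \tag{17}
$$

Let $k'$ be the largest multiple of $q$ not exceeding $k$. By Lemma 1, $\mathsf e_k$ is a sum of martingale differences and a bias of norm at most $3q\mu$. Hence, for a constant $C_2$,

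$$
\mathbb E\|\mathsf e_k\|^2\le\frac{C_2p}{B_1}\big(\sigma_1^2+\mathbb EH(x_{k'})\big)+\frac{C_2p\Lambda_m^2}{B_2}\sum_{j=k'}^{k-1}\mathbb E\|g_j\|^2+C_2p^2q^2\mu^2. \tag{18}
$$

Choose the least multiples of $n$ satisfying $B_1\ge900C_2pS^2$ and $B_2\ge4C_2p\Lambda_m^2q$. Choose $\mu$ so that the last term of (18) is at most $1/4$.

We prove by induction that

$$
\sigma_1^2+\mathbb EH(x_k)\le225S^2,\qquad0\le k\le K. \tag{19}
$$

Suppose (19) holds at all indices below $k$, which is vacuous for $k=0$. Then (18) gives

$$
\sum_{j<k}\mathbb E\|\mathsf e_j\|^2\le\frac k2+\frac14\sum_{j<k}\mathbb E\|g_j\|^2 .
$$

Summing (17), we obtain

$$
\mathbb E[f(x_k)-f^*]+\frac14\sum_{j<k}\mathbb E\|\nabla f(x_j)\|^2+\frac1{16}\sum_{j<k}\mathbb E\|g_j\|^2\le N+\frac k8\le3N. \tag{20}
$$

In particular, $\mathbb E\|x_k\|^2\le\frac k4\cdot48N\le108N^2$. Since $H(0)\le3N^2$, the two bounds in (3) yield

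$$
\mathbb EH(x_k)\le\min\{6N+2\Delta_*,\ 222N^2\}.
$$

This proves (19).

At $k=K$, (20) bounds the mean squared gradient of the output by $4N/K+1/2\le1$. The number of evaluations is at most $2B_1\lceil K/q\rceil$, plus $4B_2K$ if $q>1$. Substituting the parameters completes the proof. ∎

Combining the two theorems gives the main result.

**Theorem 3.** *Suppose that $N\ge\max\{C,(\sigma_0^2+\sigma_1^2)/(\ell\Delta)\}$, $p\ge C\log^2N$ and $2\le n\le pS$. Then, for every $\Delta_*\in[0,\infty]$,*

$$
Q_m(\varepsilon)\asymp\begin{cases}pNS^2,&m=2,\\ pNS\min\{S,\sqrt p\},&m=3,\\ pNS,&4\le m\le\infty.\end{cases}
$$

**Remark 4.** Setting $Q=nT$ shows that, in this range, the minimax two-point error is of order

$$
\min\Bigg\{\sqrt{\frac{p\,\ell\Delta\,(\ell\Delta+\ell\Delta_*+\sigma_1^2)}{nT}},\ \ \ell\Delta\Big(\frac p{nT}\Big)^{1/3}\Bigg\}.
$$

For a fixed finite $\Delta_*$, the order $\sqrt{p/(nT)}$ of [1] is optimal. Its coefficient must grow with $\Delta_*$ until $\Delta_*\asymp N\Delta$, where the cube-root rate takes over. The condition on $p$ permits budgets up to $e^{c\sqrt p}$.

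**Remark 5.** The three regimes are polynomially separated. For $\Delta_*=\infty$ and $p\asymp N$, two, three and four evaluations per sample give complexities of order $N^4$, $N^{7/2}$ and $N^3$, respectively.

### C. Compressed Communication without Bounded-Below Local Functions

The optimal two-point rate under arbitrary heterogeneity needs neither batching nor exact network averages.

**Theorem 4.** *Let Assumptions 1–3 hold with $\Delta_*=\infty$, and put $\psi=p(1+\eta_1^2)/n$. Run (6) with the parameters of Lemma 2 and*

$$
\alpha=\frac1{8\ell\psi^{1/3}T^{2/3}},\qquad\mu^2\le\psi\alpha\Delta .
$$

*If $T$ is large enough that $\ell\alpha\le\min\{\frac12,\frac1{16\psi},\frac\rho{2nC_{\rm net}},\frac n{2p^2}\}$, then*

$$
\frac1T\sum_{k<T}\mathbb E\|\nabla f(\bar x_k)\|^2\le C\ell\Delta\Big(\frac p{nT}\Big)^{1/3}+C(\ell\Delta+\sigma_0^2+\sigma_1^2)\Big(\frac p{nT}\Big)^{2/3}.
$$

*Proof.* Put $w=\sqrt{\ell^3\psi\alpha}\le\ell/4$ and $\varphi(x)=f(x)-f^*+w\|x\|^2$. The function $\varphi$ is $2\ell$-smooth. Let $M_k=\mathbb E_k\|\mathbf g_k\|^2/n$.

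Averaging (6) gives $\bar x_{k+1}=\bar x_k-\alpha\bar g_k$, where $\bar g_k$ is the average local estimate. By independence and Lemma 1, $\bar g_k$ has conditional variance at most $M_k/n$, and

$$
\|\mathbb E_k\bar g_k-\nabla\varphi(\bar x_k)\|\le\ell\sqrt{U_k}+\ell\mu+2w\|\bar x_k\|.
$$

Also, $\|\nabla\varphi(x)\|^2\ge\frac12\|\nabla f(x)\|^2-4w^2\|x\|^2$. Since $2\ell\alpha\le1$, the descent inequality yields

$$
\mathbb E_k\varphi(\bar x_{k+1})\le\varphi(\bar x_k)-\frac\alpha4\|\nabla f(\bar x_k)\|^2+8\alpha w^2\|\bar x_k\|^2+\frac32\alpha\ell^2(U_k+\mu^2)+\frac{\ell\alpha^2M_k}n .
$$

Lemma 1 and smoothness give

$$
\frac{M_k}n\le4\psi\ell^2(\|\bar x_k\|^2+U_k)+\psi\big(4H(0)+2\sigma_1^2\big)+\frac{p^2\ell^2\mu^2}{2n}.
$$

Define $V_k=\varphi(\bar x_k)+2\ell^2\alpha U_k/\rho$. By Lemma 2 and the bound on $\alpha$, the conditional increment of the second term is at most $-2\ell^2\alpha U_k+\ell\alpha^2M_k/n$. Combining these inequalities, with $8w^2\le\ell^2/2$ and $w\|\bar x_k\|^2\le V_k$, gives

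$$
\mathbb E_kV_{k+1}\le(1+16\alpha w)V_k-\frac\alpha4\|\nabla f(\bar x_k)\|^2+\ell\psi\alpha^2\big(8H(0)+4\sigma_1^2+2\ell\Delta\big).
$$

The stepsize satisfies $16\alpha wT<1$. Divide by $(1+16\alpha w)^{k+1}$, sum over $k<T$, and use $V_0\le\Delta$. The average squared gradient is then at most

$$
4e\Big(\frac\Delta{\alpha T}+\ell\psi\alpha\big(8H(0)+4\sigma_1^2+2\ell\Delta\big)\Big).
$$

Substituting $\alpha$ and $H(0)\le\sigma_0^2+2\ell\Delta$ proves the claim. ∎

**Remark 6.** The graph and the compressor affect only the threshold on $T$. The leading term matches the lower bound of Theorem 1, which allows free and exact communication.

## VII. Conclusions

We determined the evaluation complexity of heterogeneous distributed zeroth-order nonconvex optimization with smooth samples and state-dependent variance. Unrestricted heterogeneity lowers the optimal two-point exponent from $1/2$ to $1/3$. A third evaluation per sample restores the exponent at an extra factor $\sqrt p$ in complexity, and a fourth removes that factor.

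Three questions remain open here: dimensions below order $\log^2N$, the sharp dependence on $\eta_1$, and oracles that allow the points evaluated on one sample to be chosen sequentially.

## Appendix

### A. Proof of Lemma 1

The mean of (4) is the gradient of the average of $f_i$ over the ball of radius $\mu$. It is therefore within $\ell\mu$ of $\nabla f_i(x)$. By Assumption 1,

$$
g_i(x)=p\big(\langle\nabla F_i(x,\xi_i),\zeta\rangle+b\big)\zeta,\qquad|b|\le\ell\mu/2 .
$$

Together with $\mathbb E\zeta\zeta^\top=I/p$ and Assumptions 1 and 2, this proves the claims for $g_i$ and $d_i^{(4)}$.

For (5), let $\tilde f_i(y)=\mathbb Ef_i(y+\mu u)$. Differentiating the Gaussian density twice gives

$$
\mu^2\nabla^2\tilde f_i(y)=\mathbb E\big[f_i(y+\mu u)(\Gamma^{-1}uu^\top\Gamma^{-1}-\Gamma^{-1})\big].
$$

The matrix in parentheses is even in $u$ and has mean zero. Hence

$$
\mathbb Ed_i^{(3)}=\int_0^1\nabla^2\tilde f_i(x+tw)w\,dt=\nabla\tilde f_i(x+w)-\nabla\tilde f_i(x).
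$$

Since $\operatorname{tr}\Gamma=2$, we have $\|\nabla\tilde f_i-\nabla f_i\|\le\sqrt2\,\ell\mu$, which proves the bias bound.

The second difference in (5) has absolute value at most $\ell\mu^2\|u\|^2$. Moreover, $\|\Gamma^{-1}\|\le p$ and $\|\Gamma^{-1}w\|\le\|w\|$. Thus

$$
\|d_i^{(3)}\|\le\tfrac12\ell\|u\|^2(p\|u\|^2+1)\|w\|.
$$

The second-moment bound follows from $\mathbb E\|u\|^8\le105(\operatorname{tr}\Gamma)^4$. ∎

### B. Proof of Lemma 2

Put $\mathbf s_k=(\mathbf x_k-\mathbf 1\otimes\bar x_k,\mathbf v_k)$ and $\mathbf e_k=\mathbf x_k-\mathbf y_k$. Both components of $\mathbf s_k$ have zero block sum. On this subspace the matrix

$$
\mathbf A=\begin{pmatrix}-\epsilon_1\mathbf L&-I\\ \mathbf L&0\end{pmatrix}
$$

is Hurwitz, because its eigenvalues solve $z^2+\epsilon_1\lambda z+\lambda=0$ for positive Laplacian eigenvalues $\lambda$. There are therefore an inner-product norm $|\cdot|\ge\|\cdot\|$ and a number $a>0$ such that $|I+\epsilon_2\mathbf A|\le1-a\epsilon_2$ for small $\epsilon_2$.

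Below, $C'$ may depend on the graph, the compressor, $\epsilon_1$ and $\omega$, but not on $\epsilon_2$ or $\alpha$. The compressor condition and convexity give

$$
\mathbb E_k\|\mathbf q_k-\mathbf e_k\|^2\le C'\|\mathbf e_k\|^2,\qquad\mathbb E_k\|\mathbf e_k-\omega\mathbf q_k\|^2\le(1-\omega r\delta)\|\mathbf e_k\|^2 .
$$

By (6), $\mathbf s_{k+1}$ differs from $(I+\epsilon_2\mathbf A)\mathbf s_k$ by a vector of norm at most $C'(\epsilon_2\|\mathbf q_k-\mathbf e_k\|+\alpha\|\mathbf g_k\|)$. Also,

$$
\mathbf e_{k+1}=(\mathbf e_k-\omega\mathbf q_k)+(\mathbf x_{k+1}-\mathbf x_k).
$$

Apply the inequality $|y+y'|^2\le|y|^2/(1-t)+|y'|^2/t$ in the respective norms, with $t=a\epsilon_2$ and $t=\omega r\delta/2$. This gives

$$
\begin{aligned}
\mathbb E_k|\mathbf s_{k+1}|^2&\le(1-a\epsilon_2)|\mathbf s_k|^2+C'\epsilon_2\|\mathbf e_k\|^2+\frac{C'\alpha^2}{\epsilon_2}\mathbb E_k\|\mathbf g_k\|^2,\\
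\mathbb E_k\|\mathbf e_{k+1}\|^2&\le\Big(1-\frac{\omega r\delta}2\Big)\|\mathbf e_k\|^2+C'\epsilon_2^2\big(|\mathbf s_k|^2+\|\mathbf e_k\|^2\big)+C'\alpha^2\mathbb E_k\|\mathbf g_k\|^2 .
\end{aligned}
$$

For sufficiently small $\epsilon_2$, adding these inequalities proves the lemma with $U_k=(|\mathbf s_k|^2+\|\mathbf e_k\|^2)/n$. ∎
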